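\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact resolution of ranking hierarchies by agony minimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agony ranks the nodes of a directed network by penalising the links that run against the ranking. Letizia, Barucca and Lillo showed that it has a resolution limit in the Ranked Stochastic Block Model by comparing the expected agony of a few uniform rankings, and left open the determination of the true minimiser. We solve this problem for linear agony in both of their hierarchies, over all rankings and for the sampled graph. With $R$ equal classes, the planted ranking is lost exactly when the probability of a backward link exceeds $p/\lfloor R^2/4\rfloor$, where $p$ is the probability of a link to the next class. Beyond this point twitter-like hierarchies merge into levels whose sizes follow a cosine law, while military-like hierarchies fold, with an inverted centre between two intact ends. We also obtain the exact threshold for every exponent $d\ge1$ and, for linear agony, the sharp density needed to rank every node correctly.
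\end{abstract}

\section{Introduction}

A ranking hierarchy divides the nodes of a directed network into ordered classes so that most links point upwards. A standard way to find one is to minimise \emph{agony}, a cost introduced in \cite{gupte} which charges each remaining link according to the number of ranks it descends. The minimiser can be computed in polynomial time \cite{gupte,tatti}. It is a separate matter whether it reproduces a hierarchy that is actually present, since a score function may have a resolution limit, as modularity does \cite{fb}.

Letizia, Barucca and Lillo \cite{lbl} studied this question in the Ranked Stochastic Block Model (RSBM). The model has $R$ classes, and link probabilities $p$ towards the next class, $q$ towards higher classes and $s$ otherwise. Their main result, Proposition 1 of \cite{lbl}, optimises the expected linear agony over rankings obtained by uniformly merging, splitting or inverting the classes. It estimates the critical value of $s$ as $s_m\sim(6p-3q)/R^2$ in the \emph{twitter-like} case $p\ge q>s$, and as $s_i\sim6p/R^2$ in the \emph{military-like} case $q=0$. The authors leave the global optimum open, and they observe numerically a partial inversion which their family of rankings does not contain.

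Later work on ordered groups has mostly developed generative models and methods to fit them \cite{peixoto,santi,jerdee}. Rigorous thresholds are known for a different problem, that of a planted ranked subgraph \cite{kswy}. In bipartite ranking, the hinge loss, which is the penalty used by linear agony, is known to create ties \cite{ul}. To our knowledge the estimates of \cite{lbl} remain the best available for agony in the RSBM.

Here we remove the restriction on the rankings and pass from the expected agony to the sampled graph. The threshold turns out to be $p/\lfloor R^2/4\rfloor$, whatever the value of $q$. Above it we determine the optimum of both hierarchies for every $R$ and $s$, and in general it is not uniform. A twitter-like hierarchy with many classes is merged into $\lfloor\pi/\arccos(1-s/q)\rfloor$ levels of unequal size. A military-like hierarchy develops an inverted central part with about $R^{1/3}$ levels, and its two ends change order only at a second threshold, of order $pR^{-4/3}$.

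The general tools are borrowed. Comparing a score with its population version follows \cite{bc}. The optimality criterion based on unit shifts and the midpoint rounding argument come from discrete convex analysis \cite{murota}. Our slices are the monotone coupling used for submodular functions \cite{bach}, and the analysis of single nodes at logarithmic degree follows the scheme of \cite{abh}. We prove the forms that we need.

Section \ref{sec:agony} fixes the notation and Section \ref{sec:rsbm} reduces the random problem to one with $R$ variables. Section \ref{sec:opt} solves that problem, Section \ref{sec:sim} compares the solution with published simulations, and Section \ref{sec:concl} concludes. All proofs are in Appendix \ref{ap}.

\section{Agony}\label{sec:agony}

Consider a directed graph $G=(V,E)$ with $m$ links. A \emph{ranking} is any function $r:V\to\Z$, and its agony is
\[
A_d(G,r)=\sum_{(u,v)\in E}f_d\big(r(u)-r(v)\big),\qquad
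f_d(z)=\begin{cases}(z+1)^d&z\ge0,\\0&z<0.\end{cases}
\]
A minimiser is called a \emph{global optimum}. The minimum $A_d^*(G)$ is at most $m$, the agony of a constant ranking, and the \emph{hierarchy} of $G$ is $h_d^*(G)=1-A_d^*(G)/m$. Adding a constant to $r$ changes nothing, so uniqueness always means uniqueness up to such a shift. For $d\ge1$ the function $f_d$ is convex on $\Z$.

\section{Ranked Stochastic Block Model}\label{sec:rsbm}

As in \cite{lbl}, we take $R\ge2$ classes $\mathcal C_1,\dots,\mathcal C_R$ of $n$ nodes each. Links from $\mathcal C_i$ to $\mathcal C_j$ are present independently with probability $\rho c_{ij}$, where
\[
c_{ij}=\begin{cases}s&j\le i,\\p&j=i+1,\\q&j>i+1,\end{cases}
\qquad p,s\in(0,1],\quad q\in[0,1].
\]
Loops are allowed, and they cost the same in every ranking. The case $\rho=1$ is the original model. We allow any $\rho=\rho_n\le1$ with $n\rho\to\infty$, and we do not need the condition $s\le s_{\max}$ of \cite{lbl}. Statements made with high probability (w.h.p.) refer to $n\to\infty$ with $R,p,q,s,d$ fixed.

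A \emph{profile} is a vector $x\in\Z^R$. It defines the ranking $r_x$ equal to $x_i$ on $\mathcal C_i$, and the classes which share a value form a \emph{level}. The planted ranking has profile $x^{(p)}=(1,\dots,R)$. Put
\[
F(x)=\sum_{i,j}c_{ij}f_d(x_i-x_j),\qquad F^*=\min_xF(x),\qquad
\bar m=\sum_{i,j}c_{ij},\qquad h_d^\infty=1-\frac{F^*}{\bar m},
\]
and call the minimisers of $F$ \emph{optimal profiles}.

A general ranking need not be constant on the classes, but it can be cut into profiles. For $t=1,\dots,n$ its \emph{slice} $x^t$ is the profile whose $i$th entry is the $t$th smallest rank in $\mathcal C_i$. The next result shows that the optimal profiles govern the sampled graph.

\begin{proposition}\label{p:red}
Let $d\ge1$ and $\eps>0$. The following hold w.h.p.
\begin{enumerate}
\item[(i)] $|h_d^*(G)-h_d^\infty|\le\eps$, and all but $\eps n$ slices of every global optimum are optimal profiles.
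\item[(ii)] If the optimal profile $x$ is unique, every global optimum agrees with a shift of $r_x$ on all but $\eps n$ nodes.
\item[(iii)] If in addition $\liminf n\rho I(x)/\log n>1$, where $I(x)>0$ is given in \eqref{eq:I}, then $r_x$ is the unique global optimum.
\end{enumerate}
\end{proposition}

\section{Finding the optimal hierarchies in RSBM}\label{sec:opt}

It remains to minimise $F$. We first locate the threshold and then describe what lies beyond it. Limits $R\to\infty$ below concern the optimal profiles, so they are taken after $n\to\infty$.

\subsection{Agony with $d\ge1$: the resolution threshold}

Suppose that the lowest $k$ classes are raised by one rank. When $d=1$ this costs $p$, for the links from $\mathcal C_k$ to $\mathcal C_{k+1}$, and saves $sk(R-k)$ on the backward links which cross the cut. The saving is largest at the centre, and no other change of the planted ranking becomes profitable earlier.

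\begin{proposition}\label{p:thr}
Let $d\ge1$, let $q$ be arbitrary, and put
\[
s_c(d)=p\Big/\sum_{j=1}^{\lfloor R/2\rfloor}\big[(R+1-j)^d-j^d\big],
\quad\text{so that}\quad
s_c(1)=\frac{p}{\lfloor R^2/4\rfloor},\quad s_c(2)=\frac{s_c(1)}{R+1}.
\]
\begin{enumerate}
\item[(i)] If $s<s_c(d)$, then $x^{(p)}$ is the unique optimal profile. W.h.p.\ every global optimum agrees with a shift of the planted ranking on all but $o(n)$ nodes.
\item[(ii)] If $s>s_c(d)$, then $x^{(p)}$ is not optimal. W.h.p.\ every global optimum differs from every shift of the planted ranking on at least $(1-o(1))n$ nodes.
\item[(iii)] Let $d=1$, $s<s_c(1)$ and
\[
I=\min\Big\{s\big(\sqrt R-1\big)^2,\ \big(\sqrt{p+s}-\sqrt{sR}\big)^2\Big\}.
\]
If $\liminf n\rho I/\log n>1$, then w.h.p.\ the planted ranking is the unique global optimum. If $\limsup n\rho I/\log n<1$, then w.h.p.\ it is not a global optimum.
\end{enumerate}
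\end{proposition}

For the military-like hierarchy the estimates $6p/R^2$ ($d=1$) and $12p/R^3$ ($d=2$) of \cite{lbl} thus become $4p/R^2$ and $4p/R^3$. For the twitter-like hierarchy, $s_m$ is presented in \cite{lbl} as an upper bound, but it lies below the threshold when $q>2p/3$ and $R$ is large. The reason is that $s_m$ is obtained by evaluating a formula for groups of whole classes at the fractional group size $R/(R-1)$.

\subsection{Agony with $d=1$: the global optimum}

We begin with the twitter-like hierarchy. Given integer cuts $0=k_0<k_1<\dots<k_L=R$, the associated \emph{merging} gives rank $a$ to the $m_a=k_a-k_{a-1}$ classes $i$ with $k_{a-1}<i\le k_a$. Its gain over the constant profile is
\begin{equation}\label{eq:gain}
\Gamma(k)=\frac q2\Big(R^2-\sum_{a=1}^Lm_a^2\Big)+(p-q)(L-1)-s\sum_{a=1}^{L-1}k_a(R-k_a).
\end{equation}
Central cuts are the most expensive, so central levels should be the largest. To make this precise, define
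\[
\theta=\arccos\Big(1-\frac sq\Big),\qquad L_\theta=\Big\lfloor\frac\pi\theta\Big\rfloor,\qquad
\Gamma_\theta=\frac14\Big(2q-sL_\theta-q\sin\theta\cot\frac{L_\theta\theta}2\Big).
\]

\begin{proposition}[Twitter hierarchy]\label{p:tw}
Let $d=1$ and $p\ge q>s$.
\begin{enumerate}
\item[(i)] Up to a shift, the optimal profiles are exactly the mergings which attain $\Gamma^*=\max_{L,k}\Gamma(k)$, and $h_1^\infty=\Gamma^*/\bar m$.
\item[(ii)] For all such $p,q,s$ and all $R$, we have $|\Gamma^*-R^2\Gamma_\theta|\le8p\sqrt{p/s}$. In particular $h_1^\infty\to2\Gamma_\theta/(q+s)$ as $R\to\infty$ with $p,q,s$ fixed.
\item[(iii)] Fix $p,q,s$ with $\pi/\theta\notin\Z$. For large $R$ every optimal profile has exactly $L_\theta$ levels, of sizes
\[
m_a=Rw_a^*+O(1),\qquad
w_a^*=\frac{\sin(\theta/2)}{\sin(L_\theta\theta/2)}\cos\Big(\Big(a-\frac{L_\theta+1}2\Big)\theta\Big).
\]
\end{enumerate}
\end{proposition}

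The military-like hierarchy requires a different family. We normalise $x_1=0$ and write $H=x_R$. A profile is \emph{folded} if it has the form
\begin{equation}\label{eq:fold}
(\,0,1,\dots,U,\ \underbrace{\ \cdots\cdots\cdots\ }_{\text{non-increasing, in }[B,U]},\ B,B+1,\dots,H\,)
\end{equation}
with $U\ge0$ and $B\le\min(U,H)$. We call the two increasing parts \emph{ramps}. The middle part may be empty. For $B\le y\le U$ let $\nu_y$ be one plus the number of middle entries equal to $y$, and let $\nu_y=0$ otherwise. Counting entries gives
\[
\sum_y\nu_y=K:=R-1-H.
\]
The fold spans $D=U-B+1$ levels.

Let $t_2(z)=\binom{z+1}2$ and $t_3(z)=\binom{z+2}3$ for $z\ge0$, and let both vanish for $z<0$. For an integer $H\le R-1$ put
\begin{align*}
v_H(y)&=t_2(y+1)+t_2(H-y+1),\\
\Psi(H)&=t_3(H+1)+\text{the sum of the $K$ smallest terms of }\big(v_H(y)+j\big)_{y\in\Z,\ j=0,1,\dots}
\end{align*}
The whole problem then reduces to the choice of the single integer $H$.

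\begin{proposition}[Military hierarchy]\label{p:mil}
Let $d=1$, $q=0$ and $\lambda=p/s$. For every $R\ge2$,
\begin{equation}\label{eq:mil}
h_1^\infty=1-\frac s{\bar m}\,\min_{H\le R-1}\big\{\lambda(R-1-H)+\Psi(H)\big\}.
\end{equation}
If $s>s_c(1)$, the optimal profiles are exactly the folded profiles for which $H$ attains this minimum and the terms $v_H(y)+j$ with $0\le j<\nu_y$ are a choice of the $K$ smallest terms.
\end{proposition}

For many classes this solution has two phases, separated by a second threshold at $s\approx4.66\,pR^{-4/3}$.

\begin{proposition}\label{p:asy}
In the same setting let $R\to\infty$ and $\lambda=\lambda_R\to\infty$, and put $\gamma=\frac12(9/32)^{2/3}$. Every sequence of optimal profiles has the following properties.
\begin{enumerate}
\item[(i)] If $\liminf\lambda/R^{4/3}>\gamma$, then eventually $H>0$, so the top class stays above the bottom class.
\item[(ii)] If $\limsup\lambda/R^{4/3}<\gamma$, then eventually $H<0$. Each level strictly between $H$ and $0$ contains $(1+o(1))\sqrt{2\lambda}$ classes, and
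\[
|H|\sim\frac R{\sqrt{2\lambda}}-\frac{4\sqrt2}3(2\lambda)^{1/4}.
\]
\item[(iii)] If $\lambda/R^{4/3}\to\infty$ and $4\lambda/R^2\to1-\kappa^2$ with $0<\kappa\le1$, then
\[
K\sim\kappa R,\qquad D\sim(6\kappa R)^{1/3},\qquad
\nu_y=\frac{D^2}4-\Big(y-\frac H2\Big)^2+O(D)\quad(B\le y\le U),
\]
and
\[
h_1^\infty\to\frac{(1-\kappa)(1+2\kappa)}{3(1+\kappa)}.
\]
\end{enumerate}
\end{proposition}

Part (iii) describes the partial inversion seen in \cite{lbl}: the fold contains a fraction $\sqrt{1-s_c(1)/s}$ of the classes. It changes the hierarchy at leading order. At $s=6p/R^2$, for example, the estimate of \cite{lbl} tends to $0$, whereas the true limit is $1/(3\sqrt3)$. The uniform inversion into groups of $\sqrt{2p/s}$ classes proposed there describes almost all classes once $pR^{-4/3}\ll s\ll p$.

\subsection{Agony with $d<1$ and other penalties}

It is suggested in \cite{lbl} that exponents $0<d<1$ may soften the resolution limit. In the military-like hierarchy no penalty at all can improve on the order $R^{-2}$.

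\begin{proposition}\label{p:any}
Replace $f_d$ by any function $f$ which vanishes on the negative integers and is positive and non-decreasing on the others. If $q=0$ and $s>24p/(R^2-1)$, then w.h.p.\ the planted ranking is not a global optimum.
\end{proposition}

\section{Comparison with numerical simulations}\label{sec:sim}

The simulations reported in \cite{lbl} use $d=1$, $R=32$, $n=128$, $\rho=1$ and $p=0.5$. They play no role in our proofs, but they give an independent check.

For these parameters $s_c(1)=1/512\approx0.00195$, while $s_m=0.00151$ and $s_i=0.00280$. At $s=0.002$ the simulations show both the merging of central classes for $q=0.5$ and a partial inversion for $q=0$, in agreement with a common threshold. At $s=0.001$ and $q=0.5$ they show two additional, very small, extreme classes. This is the failure described by Proposition \ref{p:thr}(iii), since $nI\approx2.8$ and $\log n\approx4.9$. Table \ref{tab} compares the cosine law with the four largest values of $s$ in \cite{lbl}.

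\begin{table}[ht]
\centering
\caption{Twitter-like hierarchy with $p=q=0.5$ and $R=32$. The theory rows give $L_\theta$, $R^2\Gamma_\theta/\bar m$ and $w_a^*$. The other rows are the simulations of \cite{lbl}.}\label{tab}
\medskip
\begin{tabular}{cl|ccl}
$s$&&levels&hierarchy&relative sizes\\\hline
0.048&theory&7&0.617&0.05, 0.14, 0.20, 0.22, 0.20, 0.14, 0.05\\
&simulation&7&0.62&0.06, 0.16, 0.22, 0.22, 0.19, 0.12, 0.03\\
0.112&theory&4&0.405&0.18, 0.32, 0.32, 0.18\\
&simulation&4&0.41&0.18, 0.32, 0.32, 0.18\\
0.224&theory&3&0.202&0.26, 0.48, 0.26\\
&simulation&3&0.20&0.27, 0.48, 0.26\\
0.448&theory&2&0.027&0.50, 0.50\\
&simulation&2&0.03&0.51, 0.49
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

We have determined the minimiser of linear agony in the twitter-like and military-like RSBM with equal classes. Both hierarchies break first at the central cut, which is why they share a threshold. Beyond it one merges and the other folds.

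Several questions remain. For $d>1$ we have found the threshold but not the optimum above it, and for $d<1$ we have only the bound of Proposition \ref{p:any}. Our probabilistic statements also keep $R$ fixed and require a diverging mean degree.

\appendix
\section{Detailed proofs}\label{ap}

We write $f=f_d$, $A(r)=A_d(G,r)$ and $\omega=n\rho$, and $e(S,T)$ for the number of links from $S$ to $T$. We start with two consequences of convexity, valid for $d\ge1$.

\emph{Unit shifts.} For every $z:V\to\Z$,
\begin{equation}\label{eq:shift}
A(r+z)-A(r)\ge\sum_{t\ge1}\big[A(r+\one_{\{z\ge t\}})-A(r)\big]+\sum_{t\ge1}\big[A(r-\one_{\{z\le-t\}})-A(r)\big].
\end{equation}
Indeed, take a link $(u,v)$ and put $a=r(u)-r(v)$ and $b=z(u)-z(v)$. Exactly $|b|$ of the shifts on the right change its rank difference, each by $\operatorname{sgn}b$, and $f(a+b)-f(a)\ge|b|\,[f(a+\operatorname{sgn}b)-f(a)]$. The same inequality holds for $F$.

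\emph{Slices.} Let $\bar A(r)=\mathbb E A(r)/(\rho n^2)$ for deterministic $r$. Put $F(x,x')=\sum c_{ij}f(x_i-x_j')$ and
\[
J(x,x')=F(x,x')+F(x',x)-F(x)-F(x').
\]
If $x\le x'$ coordinatewise, then $x_i-x_j$ and $x_i'-x_j'$ lie between $x_i-x_j'$ and $x_i'-x_j$, and the two pairs have the same sum. Hence $J(x,x')\ge0$. Since the slices increase with $t$ and $\bar A(r)=n^{-2}\sum_{t,t'}F(x^t,x^{t'})$, we obtain
\begin{equation}\label{eq:slice}
\bar A(r)-F^*=\frac1n\sum_t\big[F(x^t)-F^*\big]+\frac1{n^2}\sum_{t<t'}J(x^t,x^{t'}),
\end{equation}
in which every term is non-negative.

\subsection{Proof of Proposition \ref{p:red}}

We have $F(x)\ge\min(p,s)\sum_k|x_{k+1}-x_k|$, so the sublevel sets of $F$ are finite up to shifts. Thus $F^*$ is attained, and a positive gap separates it from the other values of $F$.

\emph{Part (i).} Fix a small $\eta>0$. The function $\sum c_{ij}\sigma_i(1-\sigma_j)$ on $[0,1]^R$ vanishes only at $(0,\dots,0)$ and $(1,\dots,1)$, because $c_{ii}$ and $c_{i,i\pm1}$ are positive. By compactness there is $c_\eta>0$ such that $\mathbb E\,e(S,S^c)\ge2c_\eta\rho n^2$ whenever $|S|,|S^c|\ge\eta n$. Fix an integer $M>2\bar m/c_\eta$.

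Each $e(S,T)$, and each $A(r)$ with $|r|\le M$, is a sum of independent bounded variables with total variance $O(\rho n^2)$. By Bernstein's inequality it deviates from its mean by $\delta\rho n^2$ with probability $e^{-\Omega(\omega n)}$, for any fixed $\delta>0$. There are $e^{O(n)}$ such quantities. So w.h.p.\ all of them are within $o(\rho n^2)$ of their means, and we work on this event.

Let $r$ be a global optimum, shifted so that $0$ is a median. Since $f(z)\ge\max(z,0)$,
\[
\sum_{t\in\Z}e(\{r\ge t\},\{r<t\})\le A(r)\le m\le2\bar m\rho n^2.
\]
If $\{r\ge M\}$ or $\{r\le-M\}$ had at least $\eta n$ nodes, then $M$ terms on the left would be at least $c_\eta\rho n^2$, which is impossible. So both sets have fewer than $\eta n$ nodes.

Let $r'$ be $r$ truncated to $[-M,M]$. Truncation increases the cost of a link only if both ends lie in the same one of these two sets, and then by one. Therefore
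\[
F^*\le\bar A(r')\le\frac{A(r)}{\rho n^2}+2\eta^2+o(1)\le F^*+2\eta^2+o(1).
\]
The first inequality is \eqref{eq:slice}. The last compares $r$ with $r_x$ for one fixed optimal profile $x$, using the law of large numbers. As $m/(\rho n^2)\to\bar m$ and $\eta$ is arbitrary, the claim on $h_d^*$ follows. By \eqref{eq:slice} and the gap, only $O(\eta^2n)$ slices of $r'$ are not optimal, with a constant independent of $\eta$. The slices of $r$ and $r'$ differ for at most $2\eta n$ values of $t$. This proves (i).

\emph{Part (ii).} Let $e_i$ be the $i$th unit vector. For integers $a<b$, convexity and uniqueness give
\begin{align*}
J(x+a,x+b)&\ge\sum_{i,j}c_{ij}\big[f(x_i-x_j+1)+f(x_i-x_j-1)-2f(x_i-x_j)\big]\\
&\ge F(x+e_1)+F(x-e_1)-2F(x)>0.
\end{align*}
By \eqref{eq:slice}, only $O(\eta^2n^2)$ pairs of slices of $r'$ are different shifts of $x$. Hence a single shift accounts for all but $O(\eta^2n)$ slices of $r'$, which proves (ii).

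\emph{Part (iii).} For $\sigma=\pm1$ let $\Delta_\sigma(S)=A(r_x+\sigma\one_S)-A(r_x)$, and define
\begin{align}
\psi_{i,\sigma}(t)&=\sum_jc_{ij}\big(1-e^{-t[f(x_i-x_j+\sigma)-f(x_i-x_j)]}\big)
+\sum_jc_{ji}\big(1-e^{-t[f(x_j-x_i-\sigma)-f(x_j-x_i)]}\big),\notag\\
I(x)&=\min_{i,\sigma}\ \sup_{t\ge0}\ \psi_{i,\sigma}(t).\label{eq:I}
\end{align}
Then $I(x)>0$, because $\psi_{i,\sigma}'(0)\ge F(x+\sigma e_i)-F(x)>0$. For $u\in\mathcal C_i$ and fixed $t\ge0$, the exponential Markov inequality gives
\[
\mathbb P\big[\Delta_\sigma(\{u\})\le\delta\omega\big]\le\exp\big(t\delta\omega-\omega\psi_{i,\sigma}(t)+O(1)\big).
\]
Choose $t$ nearly optimal for each $(i,\sigma)$, and then $\delta>0$ small. The bound becomes $o(1/n)$, so w.h.p.\ $\Delta_\sigma(\{u\})>\delta\omega$ for all $u$ and $\sigma$.

Only links inside $S$ prevent $\Delta_\sigma$ from being additive, so for a constant $C>0$,
\[
\Delta_\sigma(S)\ge\sum_{u\in S}\Delta_\sigma(\{u\})-C\,e(S,S).
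\]
Put $\beta=\delta/C$. If $|S|=k$, the Chernoff bound gives $\mathbb P[e(S,S)\ge\beta\omega k]\le(ek/(\beta n))^{\beta\omega k}$. The sum of these probabilities over all $S$ with $1\le k\le\beta n/(2e)$ is at most
\[
\sum_k\Big[\frac{eRn}k\Big(\frac{ek}{\beta n}\Big)^{\beta\omega}\Big]^k
\le\sum_{k\ge1}\Big[\frac{e^2R}\beta\,2^{1-\beta\omega}\Big]^k=o(1).
\]
So w.h.p.\ $\Delta_\sigma(S)>0$ for all these $S$. By (ii), any global optimum is a shift of $r_x+z$ with $z$ supported on at most $\beta n/(2e)$ nodes. Now \eqref{eq:shift} forces $z=0$. \qed

\subsection{Proof of Proposition \ref{p:thr}}

Let $g(z)=f(z)-f(z-1)$. It vanishes for $z<0$, it is positive for $z\ge0$, and $g(0)=1$. For a non-empty proper subset $S$ of $\{1,\dots,R\}$,
\begin{equation}\label{eq:delta}
F(x^{(p)}+\one_S)-F(x^{(p)})=\sum_{i\in S,\ j\notin S}c_{ij}\,g(i-j+1)-s\sum_{j\in S,\ i\notin S,\ j<i}g(i-j).
\end{equation}
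Put
\[
Z_k=\sum_{j\le k<i}g(i-j)=\sum_{j=1}^k\big[(R+1-j)^d-j^d\big].
\]
This is largest at $k=\lfloor R/2\rfloor$, where it equals $p/s_c(d)$.

Call $k<R$ an \emph{exit} if $k\in S$ and $k+1\notin S$. Each exit contributes $p$ to the first sum in \eqref{eq:delta}, and each pair in the second sum satisfies $j\le k<i$ for some exit $k$. Thus \eqref{eq:delta} is at least $\sum_{\text{exits }k}(p-sZ_k)$. If there is no exit, then $S=\{k+1,\dots,R\}$ for some $k$, the first sum is positive and the second is empty. Hence \eqref{eq:delta} is always positive when $s<s_c(d)$, and \eqref{eq:shift}, applied with $\min z=0$, shows that $x^{(p)}$ is the unique optimal profile.

For $S=\{1,\dots,k\}$ the value of \eqref{eq:delta} is exactly $p-sZ_k$. It is negative for $k=\lfloor R/2\rfloor$ when $s>s_c(d)$. In that case each optimal slice differs from each shift of $x^{(p)}$ in some entry. Parts (i) and (ii) now follow from Proposition \ref{p:red}.

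For (iii), raising one node of $\mathcal C_i$ changes the linear agony by $X-Y$. Here $X$ counts its links to classes $j\le i+1$ and $Y$ counts its links from classes $j\ge i$, loops excluded. Thus
\[
\psi_{i,1}(t)=a_i(1-e^{-t})+b_i(1-e^t),\qquad a_i=si+p\one_{\{i<R\}},\quad b_i=s(R-i+1).
\]
Since $p>s\lfloor R^2/4\rfloor\ge s(R-1)$, we have $a_i>b_i$, and the supremum is $(\sqrt{a_i}-\sqrt{b_i})^2$. This increases with $i$ for $i<R$, so it is smallest at $i=1$ or $i=R$. Lowering a node gives the same functions with $i$ replaced by $R+1-i$. Hence $I(x^{(p)})=I$, and the first claim follows from Proposition \ref{p:red}(iii).

Suppose now that $\limsup\omega I/\log n<1$, and let $i$ attain $I$. Fix $Q\subset\mathcal C_i$ with $|Q|=\lfloor n/\log^2n\rfloor$. For $u\in Q$ define $X_u$ and $Y_u$ as above, counting only links whose other end is outside $Q$. All these variables are independent, with means $(a_i+o(1))\omega$ and $(b_i+o(1))\omega$.

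Let $k=\lfloor\omega\sqrt{a_ib_i}\rfloor$. By Stirling's formula, independent Poisson variables with these means take the values $k$ and $k+1$ with probability $e^{-(I+o(1))\omega}$. Le Cam's inequality \cite{lecam} states that a sum of independent Bernoulli$(\pi_l)$ variables is within $\sum\pi_l^2$ of the Poisson law of the same mean in total variation. Here this error is $O(\log^2n/n)$. Hence $\mathbb P[Y_u>X_u]\ge n^{-1+\delta}$ for some $\delta>0$ and large $n$, and w.h.p.\ some $u\in Q$ has $Y_u>X_u$.

The first such $u$ is independent of the links inside $Q$, so it meets none of them with probability $1-O(\rho|Q|)=1-o(1)$. Raising it then strictly decreases the agony. \qed

\subsection{Proof of Proposition \ref{p:tw}}

\emph{Part (i).} The values of an optimal profile are consecutive integers. Otherwise lower by one all values above a missing value. Upward pairs across the gap stay free and downward pairs become cheaper. Some downward pair has positive weight, since two adjacent classes lie on opposite sides of the gap.

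So let $x$ take $L$ consecutive values, and write
\[
F(x)=s\sum_{i,j}f(x_i-x_j)+(q-s)\sum_{i<j}f(x_i-x_j)+(p-q)\sum_{i<R}f(x_i-x_{i+1}).
\]
The first sum is invariant under permutations of the entries. The second is at least the number of tied pairs, with equality only if $x$ is non-decreasing. The third is at least $R-1-(x_R-x_1)\ge R-L$, with equality if $x$ is non-decreasing. Hence an optimal profile is a merging.

Compared with the constant profile, a merging saves $c_{ij}$ for each pair $i<j$ in different levels, and pays an extra $s$ each time a backward pair crosses a cut. Thus $F=\bar m-\Gamma(k)$, which proves (i).

\emph{The continuous problem.} Assume for now that $\pi/\theta\notin\Z$. For real $0=z_0\le\dots\le z_L=1$, with $w_a=z_a-z_{a-1}$, put
\[
\mathcal E(z)=\frac q2\sum_{a=1}^Lw_a^2+s\sum_{a=1}^{L-1}z_a(1-z_a),
\]
so that
\begin{equation}\label{eq:GE}
\Gamma(k)=R^2\big(q/2-\mathcal E(k/R)\big)+(p-q)(L-1).
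\end{equation}
Deleting a repeated point does not increase $\mathcal E$, and it strictly decreases $\mathcal E$ if the point lies in $(0,1)$.

Fix any integer $L_0>\pi/\theta+1$. Take any minimiser among the sequences with $L\le L_0$, which exists by compactness, and delete its repeated points. If $L\ge2$, its Hessian is positive semidefinite. The Hessian is tridiagonal, with diagonal $2q\cos\theta$ and off-diagonal $-q$, so its least eigenvalue is $2q(\cos\theta-\cos(\pi/L))$. Therefore $L\theta<\pi$, and this also holds if $L=1$.

With $y_a=z_a-\frac12$, stationarity reads $y_{a+1}+y_{a-1}=2y_a\cos\theta$. Since $0<L\theta<\pi$, the only solution with the given endpoints is
\[
y_a=\frac{\sin((a-L/2)\theta)}{2\sin(L\theta/2)},\qquad\text{and then}\qquad
w_1=w_L=\frac12\Big(\frac sq+\sin\theta\cot\frac{L\theta}2\Big).
\]
Inserting a new point at a small $\eps>0$ changes $\mathcal E$ by $\eps(s-qw_1)+O(\eps^2)$, so $w_1\le s/q$. This says that $\cot(L\theta/2)\le\tan(\theta/2)$, that is, $(L+1)\theta\ge\pi$. Hence $L=L_\theta$.

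As $L_0$ was arbitrary, this sequence $z^*$ minimises $\mathcal E$ over all $L$, and it is the only minimiser without repeated points. Its increments are the $w_a^*$, its Hessian is positive definite, and $w_1^*<s/q$. Summation by parts gives $\sum w_a^2=w_1+(2s/q)\sum_{0<a<L}y_a^2$, whence
\[
\mathcal E(z^*)=\frac{qw_1^*}2+\frac{s(L_\theta-1)}4=\frac q2-\Gamma_\theta.
\]

\emph{Part (ii).} Round each $Rz_a^*$ to a nearest integer, with error $\eps_a$. Since $\mathcal E$ is quadratic and stationary at $z^*$, this increases $R^2\mathcal E$ by at most $\frac q2\sum(\eps_a-\eps_{a-1})^2\le qL_\theta/2$. Delete any repeated cuts. By \eqref{eq:GE} and $\theta\ge\sqrt{2s/q}$,
\[
\Gamma^*\ge R^2\Gamma_\theta-qL_\theta/2\ge R^2\Gamma_\theta-2q\sqrt{q/s}.
\]

For the upper bound let $k$ be optimal. Removing the cut $k_a$ cannot increase $\Gamma$, so
\begin{equation}\label{eq:remove}
s\,k_a(R-k_a)\le q\,m_am_{a+1}+p-q\le p\,m_am_{a+1}\qquad(0<a<L).
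\end{equation}
Put $u=\sqrt{k_a}-\sqrt{k_{a-1}}\le\sqrt{k_a}$ and $v=\sqrt{k_{a+1}}-\sqrt{k_a}$. Then
\[
m_am_{a+1}\le2u\sqrt{k_a}\cdot v\big(2\sqrt{k_a}+v\big)\le2k_a(u+v)^2.
\]
If $k_a\le R/2$, then \eqref{eq:remove} gives $\sqrt{k_{a+1}}-\sqrt{k_{a-1}}\ge\sqrt{sR/(4p)}$. These differences add up to at most $2\sqrt R$, so there are at most $4\sqrt{p/s}$ such cuts. By symmetry $L-1\le8\sqrt{p/s}$, and \eqref{eq:GE} gives
\[
\Gamma^*\le R^2\Gamma_\theta+8(p-q)\sqrt{p/s}.
\]
If $\pi/\theta$ is an integer, approach $s$ from below. Then $L_\theta$ is constant and $\Gamma^*$ is continuous, so the bounds persist. The limit in (ii) follows from $\bar m\sim(q+s)R^2/2$.

\emph{Part (iii).} The number of levels is bounded as $R\to\infty$. Consider any subsequence along which $L$ is constant and $k/R\to z$. By (ii) and \eqref{eq:GE}, $z$ minimises $\mathcal E$. So it equals $z^*$, apart from possible repetitions of $0$ and $1$.

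Suppose that $z_a=0<z_{a+1}$ with $a\ge1$. Then $m_{a+1}/R\to w_1^*$. Dividing the first inequality of \eqref{eq:remove} by $k_aR$ and using $m_a\le k_a$, we get $s\le qw_1^*$, which is false. The other end is symmetric. Hence $L=L_\theta$ for all large $R$.

The rounded sequence also has $L_\theta$ levels for large $R$, so optimality gives $R^2[\mathcal E(k/R)-\mathcal E(z^*)]\le qL_\theta/2$. As the Hessian is positive definite, $k_a=Rz_a^*+O(1)$. \qed

\subsection{Proof of Proposition \ref{p:mil}}

Write $z_+=\max(z,0)$. For $q=0$,
\[
\frac{F(x)}s=\lambda\sum_{k<R}(1+x_k-x_{k+1})_++W(x),\qquad W(x)=\sum_{i\le j}(1+x_j-x_i)_+.
\]
If $x_{k+1}-x_k\ge2$, lowering $x_{k+1},\dots,x_R$ by one leaves the first sum unchanged and strictly decreases $W$. So optimal profiles are \emph{admissible}, by which we mean that $x_1=0$ and every step $x_{k+1}-x_k$ is at most $1$. An admissible profile has $H\le R-1$ and
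\begin{equation}\label{eq:FW}
F(x)/s=\lambda K+W(x).
\end{equation}
We minimise $W$ over the finite set of admissible profiles with a given $H$. For $H=R-1$ the only one is the planted profile, with $W=t_3(R)=\Psi(R-1)$. Assume from now on that $K\ge1$.

\emph{Step 1: every minimiser is folded.} Suppose that $x_a<x_{a+1}<\dots<x_b$ is a maximal increasing run with $1<a<b<R$. Raise $x_a$ by one and lower $x_b$ by one. The steps entering and leaving the run were at most $0$, so the profile stays admissible, and $H$ is unchanged.

For each index outside the run, the sum of its two terms with $a$ and $b$ does not increase, by convexity. No term inside the run increases, and the term of the pair $(a,b)$ strictly decreases. So a minimiser has no such run. Its non-positive steps, which exist because $K\ge1$, are therefore consecutive. This is the form \eqref{eq:fold}.

\emph{Step 2: the cost of a folded profile.} A middle entry equal to $y$ contributes $t_2(y+1)$ with the first ramp and $t_2(H-y+1)$ with the second. Pairs of middle entries, including those with $i=j$, contribute $\sum_y\binom{\nu_y}2$.

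The ramps contribute $t_3(U+1)+t_3(H-B+1)$ internally. Since $t_2(z)-t_2(z-1)=z_+$ and $t_3(z)-t_3(z-1)=t_2(z)$ for all integers $z$, the pairs with one entry in each ramp contribute
\[
\sum_{z=0}^U\sum_{y=B}^H(1+y-z)_+=t_3(H+1)-t_3(H-U)-t_3(B).
\]
The same telescoping gives
\[
\sum_{y=B}^Uv_H(y)=t_3(U+1)-t_3(B)+t_3(H-B+1)-t_3(H-U).
\]
Adding the contributions, we find
\begin{equation}\label{eq:W}
W(x)=t_3(H+1)+\sum_y\Big[\nu_yv_H(y)+\binom{\nu_y}2\Big]
=t_3(H+1)+\sum_y\sum_{0\le j<\nu_y}\big(v_H(y)+j\big).
\end{equation}
So $W(x)\ge\Psi(H)$, with equality exactly when the $K$ terms used are a choice of the $K$ smallest.

\emph{Step 3: the bound is attained.} Any choice of the $K$ smallest terms has the form $\{(y,j):0\le j<\nu_y\}$. Such a vector $\nu$ comes from a folded profile provided that its support is an interval $[B,U]$ with $U\ge0$ and $B\le H$.

The function $v_H$ is convex and symmetric about $H/2$. Rearrange the entries of $\nu$ in non-increasing order of size as the distance from $H/2$ increases. This does not increase \eqref{eq:W}, and the support becomes an interval of integers nearest to $H/2$. If $H\ge0$, this interval meets $[0,H]$, as required.

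If $H<0$, the terms equal to $0$ are exactly those with $j=0$ and $H<y<0$, and $v_H(H)=v_H(0)=1$. Since $K\ge|H|+1$, the initial choice can be made to include all these $|H|+1$ terms. The rearranged support then contains $[H,0]$, as required.

Thus the minimum of $W$ for given $H$ is $\Psi(H)$, and \eqref{eq:FW} gives \eqref{eq:mil}. When $s>s_c(1)$, the value $H=R-1$ is excluded by Proposition \ref{p:thr}, and the description of the optimal profiles follows. \qed

\subsection{Proof of Proposition \ref{p:asy}}

The planted profile satisfies (i), and it is eventually not optimal in (ii) and (iii). We may therefore consider a folded minimiser of \eqref{eq:FW}. Let $\mu$ be the largest term used in \eqref{eq:W}. Then
\begin{equation}\label{eq:water}
(\mu-v_H(y))_+\le\nu_y\le(\mu+1-v_H(y))_+.
\end{equation}
Shifting all entries after the first ramp by $-1$ or by $+1$ preserves admissibility, so neither shift decreases \eqref{eq:FW}. This gives
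\begin{equation}\label{eq:cut}
\#\{(i,j):i\le U+1<j,\ x_j\ge x_i\}\le\lambda\le\#\{(i,j):i\le U+1<j,\ x_j\ge x_i-1\}.
\end{equation}

\emph{The case $H\le0$.} Here $v_H(y)=t_2(y+1)$ for $y\ge1$, so $U=\sqrt{2\mu}+O(1)$ by \eqref{eq:water}. For $1\le y\le U$ there are $\nu_y-1=\mu-y^2/2+O(y)$ entries equal to $y$ after the first ramp. Each contributes $y+O(1)$ to both sides of \eqref{eq:cut}. The entries equal to $0$ or $-1$ contribute $O(\mu+1)$ in total, and lower entries contribute nothing. Summing over $y$,
\begin{equation}\label{eq:lam}
\lambda=\tfrac12\mu^2+O(\mu^{3/2}+1).
\end{equation}
Moreover $v_H$ vanishes for $H<y<0$. Summing \eqref{eq:water} and using $K=R-1+|H|$, we get
\begin{equation}\label{eq:R}
R=|H|\big(\mu+O(1)\big)+\frac{4\sqrt2}3\mu^{3/2}+O(\mu+1).
\end{equation}

\emph{Part (i).} If $H\le0$ along a subsequence, then \eqref{eq:lam} and \eqref{eq:R} give $R\ge(1-o(1))\frac{4\sqrt2}3(2\lambda)^{3/4}$. This is $\lambda\le(\gamma+o(1))R^{4/3}$, contrary to the hypothesis.

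\emph{Part (ii).} We first show that $\Psi$ is convex. Let $x$ and $x'$ attain $\Psi(H-1)$ and $\Psi(H+1)$, and consider the profiles $\lfloor(x+x')/2\rfloor$ and $\lceil(x+x')/2\rceil$. Both start at $0$ and end at $H$. For each pair of indices, their two differences are, in some order, the floor and the ceiling of the mean of the differences in $x$ and $x'$. So both are admissible, and the sum of their values of $W$ is at most $W(x)+W(x')$. Hence $2\Psi(H)\le\Psi(H-1)+\Psi(H+1)$.

Put $\lambda_0=\Psi(1)-\Psi(0)$. By convexity, $H=0$ attains the minimum in \eqref{eq:mil} when $\lambda=\lambda_0$. Applying \eqref{eq:R} and then \eqref{eq:lam} to that minimiser gives $\lambda_0\sim\gamma R^{4/3}$. Under the hypothesis of (ii) we eventually have $\lambda<\lambda_0$, and then every minimiser has $H\le0$, again by convexity. Now \eqref{eq:lam} gives $\mu\sim\sqrt{2\lambda}$, and \eqref{eq:R} gives $H\ne0$ together with the stated estimate of $|H|$. A level $y$ with $H<y<0$ contains $\nu_y-1=\mu+O(1)$ classes.

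\emph{Part (iii).} By (i), $H>0$, so $K<R$. The second difference of $v_H$ at $y$ is $\one_{\{y\ge-1\}}+\one_{\{y\le H+1\}}\ge1$. Since $v_H(B),v_H(U)\le\mu$, we obtain $\nu_y\ge(y-B)(U-y)/2$ on $[B,U]$. Summing gives $D=O(R^{1/3})$. Also, $v_H$ is strictly increasing in $|y-H/2|$, so the support of $\nu$ consists of integers nearest to $H/2$, and $|B+U-H|\le1$.

All entries after the first ramp are at least $B$, so \eqref{eq:cut} implies
\begin{equation}\label{eq:sand}
(B+1)(R-U-1)\le\lambda\le(U+1)(R-U-1).
\end{equation}
Thus $U+1\ge\lambda/R\gg R^{1/3}$. Consequently $B\to\infty$ and $H-U\to\infty$. On $[B-1,U+1]$ we therefore have
\[
v_H(y)=v_0+(y-H/2)^2,\qquad v_0=(H+2)(H+4)/4.
\]
From $v_H(U)\le\mu\le v_H(U+1)$ we get $\mu=v_0+D^2/4+O(D)$. Now \eqref{eq:water} gives the formula for $\nu_y$, and summing it gives $K=D^3/6+O(D^2)$.

Both $B$ and $U$ equal $(R-K)/2+O(R^{1/3})$, so \eqref{eq:sand} becomes
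\[
\lambda=\frac{R^2-K^2}4+O(R^{4/3}).
\]
Hence $\lambda\sim(R^2-K^2)/4$, $K\sim\kappa R$ and $D\sim(6\kappa R)^{1/3}$.

Finally, every term used in \eqref{eq:W} lies in $[v_0,\mu]$, and $H+1=R-K\to\infty$. So
\[
\frac{F^*}s=\lambda K+t_3(H+1)+Kv_0+O(KD^2)
=\lambda K+(1+o(1))\frac{(R-K)^2(2R+K)}{12}+O(R^{5/3}).
\]
Dividing by $\bar m/s\sim\lambda R$ gives
\[
h_1^\infty\to1-\kappa-\frac{(1-\kappa)(2+\kappa)}{3(1+\kappa)}=\frac{(1-\kappa)(1+2\kappa)}{3(1+\kappa)}.
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{p:any}}

Let $\ell=\lceil R/4\rceil$, and divide the classes into at most four consecutive groups of size at most $\ell$. Reverse the order of the groups, keep the order inside each, and assign the ranks $1,\dots,R$ accordingly.

Costs inside the groups do not change. At most three forward pairs of weight $p$ become backward, each at cost at most $f(2\ell-1)$. All backward pairs joining different groups become free. They include the pairs at distance at least $2\ell-1$, whose number is $t_2(R-2\ell+1)\ge(R^2-1)/8$. So $F$ changes by at most
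\[
f(2\ell-1)\Big(3p-\frac{s(R^2-1)}8\Big)<0.
\]
The claim follows from the law of large numbers applied to these two fixed rankings. \qed

\end{document}
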